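# Lazy Training of (Overparametrized) Neural Networks Cannot Beat the Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

Van den Brand, Peng, Song and Weinstein train a two-layer ReLU network of width $m$ on $n$ examples in time proportional to the size of its Jacobian, about $mn$. The input and output of the training problem have size only about $m+n$, so a further speedup by a factor of $n$ is conceivable.

We rule out every polynomial speedup in the lazy regime, assuming the Orthogonal Vectors Hypothesis. Any algorithm that starts from the standard Gaussian initialization, moves the parameters by at most $m^{1/6-\gamma}$, and fits the labels to accuracy $m^{-1/2-\gamma}$ needs total time $(mn)^{1-o(1)}$. The algorithm may return any such network and need not compute a single gradient. The bound holds for every efficiently computable data set after a Gaussian perturbation of size $n^{-o(1)}$, for arbitrary labels, and in every dimension $\omega(1)\le d\le n^{o(1)}$. It is tight, and it fails if the dimension is constant or the weights may move freely.

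Our main step shows that a fast trainer can be used to cancel its own effect on the network. Its freedom to choose among many solutions is therefore of no computational help.

## 1 Introduction

A wide neural network can be fitted to its training set by moving its randomly initialized weights a very short distance. This is the *lazy*, or neural tangent kernel, regime [JGH18, DZPS19, COB19], where most running-time guarantees for training are proved.

Consider a two-layer network of width $m$ and $n$ examples in $\mathbb R^d$. Second-order methods train it in logarithmically many iterations [ZMG19, CGH+19]. Van den Brand, Peng, Song and Weinstein [BPSW21] reduced the cost of an iteration to $\tilde O(mnd+n^3)$. They called this essentially optimal, since the Jacobian has $mnd$ entries.

The Jacobian, however, is neither the input nor the output of training. Both consist of $O((m+n)d)$ numbers, and later work has indeed performed individual iterations without forming it [SYZ21, HSWZ22, ALS+23]. This leaves a basic question.

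> *Can a randomly initialized overparametrized network be lazily trained in total time $(mn)^{1-\epsilon}$?*

Existing lower bounds do not answer it. They choose the weights adversarially, whereas here the weights are Gaussian. They also do not account for overparametrization. Training imposes $n$ equations on $md\gg n$ unknowns, and an algorithm may return whichever solution is cheapest to find. Even if the initial network is hard to evaluate, a nearby network could be easy.

### 1.1 Our Result

Throughout, $m=\lceil n^A\rceil$ for a rational constant $A\ge2$. A *data family* consists of arbitrary points in the unit ball, perturbed by Gaussian noise of size $n^{-o(1)}$ and then normalized, with arbitrary labels in $[-1,1]$. The dimension satisfies $\omega(1)\le d\le n^{o(1)}$ (Definition 3.1). Uniformly random points on the sphere are a special case.

For $\gamma\in(0,1/6)$, a *$\gamma$-lazy trainer* receives the data and a standard random initialization $(W,a)$. With probability at least $0.99$ it returns $(W',a')$ such that

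$$
\|(W',a')-(W,a)\|_2\le m^{1/6-\gamma},\qquad \max_i|f(W',\hat x_i,a')-y_i|\le m^{-1/2-\gamma}. \tag{1}
$$

Nothing is assumed about how it works, and it may change both layers.

**Theorem 1.1.** *Assume the Orthogonal Vectors Hypothesis (OVH). For every data family, every $\gamma\in(0,1/6)$ and every $\epsilon>0$, no $\gamma$-lazy trainer runs in time $O((mn)^{1-\epsilon})$.*

*If $A>4$ and $\gamma\le1/24$, the algorithm of [BPSW21] is a $\gamma$-lazy trainer for every data family, with running time $(mn)^{1+o(1)}$.*

Thus [BPSW21] is optimal among lazy trainers on each data family separately, even against a trainer designed for that family.

| Ref. | Task | Weights | Data | Result |
|---|---|---|---|---|
| [BPSW21] | Training | Gaussian | Nondegenerate kernel | Upper bound $\tilde O(mnd+n^3)$ |
| [BIS17] | Gradient, last-layer fitting | Adversarial | Adversarial | Near-quadratic lower bound |
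| [ALS+23] | Maintaining firing neurons | Adversarial | Adversarial | Per-operation lower bound |
| **Ours** | Any lazy training | Gaussian | Any data family | Total time $(mn)^{1-o(1)}$ |

*Table 1: Fine-grained bounds for two-layer networks. All lower bounds are conditional.*

**Remark 1.2.** Standard convergence analyses move the weights by $\mathrm{poly}(n,1/\lambda)$, where $\lambda$ is the least eigenvalue of the kernel. They therefore meet the radius in (1) at every sufficiently large polynomial width. Some restriction on the radius is necessary, because radius $m^{1/2+o(1)}$ permits a polynomial speedup. So does constant dimension (Proposition D.1).

A common alternative is the *paired* initialization, which duplicates each neuron with the opposite sign so that the initial function is zero. Theorem 1.1 makes no claim about it. Our second result shows that pairing does not make the Gauss–Newton step any cheaper.

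**Theorem 1.3.** *Assume OVH, let $A>4$ and $\epsilon>0$, and fix a data family. Use either the standard or the paired initialization. No algorithm with running time $O((mn)^{1-\epsilon})$ has the following property with probability $0.99$ over the initialization and the data: for every $y\in[-1,1]^n$, it returns with probability $0.99$ the step*

$$J_0^\top(J_0J_0^\top)^{-1}(f_0-y)$$

*with Euclidean error at most $n^{-2}m^{-1/2}$ in each neuron.*

**Techniques.** We first turn a trainer into an algorithm that evaluates the *initial* network accurately enough to detect a single neuron. This uses iterative refinement, with the trainer as the inner solver. We then embed a worst-case instance into the middle digits of the weights and data, without changing their distribution.

### 1.2 Related Work

**Fast training.** The algorithms of [SYZ21, HSWZ22, ALS+23] lower the cost per iteration by using a shifted ReLU and a data structure for the active neurons. In growing dimension, either their preprocessing or their iterations still cost $(mn)^{1-o(1)}$.

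**Fine-grained lower bounds.** The closest lower bounds are those of Backurs, Indyk and Schmidt [BIS17] and Alman et al. [ALS+23], listed in Table 1. Williams [Wil18], Chen [Che20], and Saha, Xu and Ye [SXY26] compress Orthogonal Vectors into very low dimension, and we use their encodings.

OVH was traditionally derived from the Strong Exponential Time Hypothesis [Wil05]. The recently announced refutations of ETH (e.g., [ETH26]) remove that support but do not refute OVH; see [HC26]. We assume only OVH, and our reductions are unconditional.

**Average-case hardness.** Ball et al. [BRSV17] brought polynomial self-reduction [Lip91] to fine-grained complexity. Later work treats factored and parity problems over discrete distributions [DLV20, DLSV25]. We use the same interpolation principle. We also use self-correction of linear functions [BLR93], bit-by-bit rounding [LSV86], and amplification by placing a small instance inside a large one (cf. [HS23]).

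## 2 Technical Overview

**Undoing the trainer.** A trainer tells us the output of the network at $W'$, since that output equals $y$. We want the output at $W$. With $\Delta_r=w_r'-w_r$, the difference is, to first order and without normalization,

$$\sum_r a_r\mathbf 1_{\langle w_r,x_i\rangle\ge0}\langle\Delta_r,x_i\rangle .$$

This looks as hard as the sum we started from. However, its coefficients have size $\eta\ll1$, so a crude evaluator suffices to compute it accurately. We express the indicator as a difference quotient between the data and a copy shifted by $h$. An evaluator with error $E$ then yields one with error roughly

$$(\eta/h)E+\eta\sqrt{mh}.$$

The second term comes from neurons near their kink, which we handle by sampling. For $h=m^{-1/3}$ and $\eta\approx m^{-1/3-\gamma}$, a constant number of rounds brings the error below $m^{-\Omega(\gamma)}$. This is the source of the exponent $1/6$.

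The trainer works only for random signs $a$, while the new coefficients depend adversarially on $a$. We therefore write an arbitrary coefficient vector as a short combination of random sign vectors plus a sparse vector.

**Hiding a worst-case instance.** By varying one coordinate of each neuron, we can replace ReLU by a rapidly oscillating function supported near zero. At a suitable frequency, its phase contains $\langle k_r,l_i\rangle/p$, where $k_r,l_i\in\mathbb F_p^\ell$ are digits of the neuron and of the data point.

The remaining digits and coordinates contribute a further phase that we cannot remove. Instead we hold it fixed and combine its harmonics into a square wave. Its effect then becomes a *mask* with entries in $\{0,\pm1\}$. Because the mask is integral, we can interpolate modulo $p$. Because it is independent of the worst-case input, we can compute it once by brute force and reuse it on all blocks of a much larger instance.

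## 3 Preliminaries

### 3.1 Model and Problem Setup

Let $\phi(s)=\max\{s,0\}$ and

$$f(W,x,a)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(\langle w_r,x\rangle).$$

The standard initialization draws $w_r\sim\mathcal N(0,I_d)$ and uniform $a_r\in\{\pm1\}$, all independently. We write $N=mn$.

**Definition 3.1 (Data family).** A data family specifies the following for each $n$, computably in time $\mathrm{poly}(n)$:

- a dimension $d$ with $d\to\infty$ and $d\le n^{o(1)}$;
- a noise level $\sigma\in[n^{-o(1)},1]$;
- centers $\bar x_1,\dots,\bar x_n$ in the unit ball, and labels $y\in[-1,1]^n$.

We draw $x_i\sim\mathcal N(\bar x_i,\sigma^2I_d)$ independently and put $X=(x_i)_i$. The training inputs are $\hat x_i=x_i/\|x_i\|_2$.

At iteration $t$, the vector $f_t$ holds the predictions, $J_t$ is their Jacobian with respect to $W$, and $G_t=J_tJ_t^\top$. The kernel matrix is $K=\mathbb E_W[G_0]$, and $\lambda=\lambda_{\min}(K)$.

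Algorithms are randomized word-RAM algorithms that receive real inputs rounded to polylogarithmically many bits. We describe our reductions over the reals. Their arithmetic amplifies errors only polynomially, and they round or compare only exact outputs and random variables of polynomially bounded density. Carrying a larger polylogarithmic number of bits therefore changes errors and failure probabilities by $N^{-\omega(1)}$.

### 3.2 Orthogonal vectors

**Assumption 3.2 (OVH).** For every $\epsilon>0$ there is a constant $C$ such that no bounded-error randomized algorithm decides in time $O(S^{2-\epsilon})$ whether two lists of $S$ vectors in $\{0,1\}^{\lceil C\log S\rceil}$ contain an orthogonal pair, one from each list.

**Lemma 3.3 ([SXY26, Lemma 3.1]).** *There are absolute constants $K_0,L_0,w_0$ such that the following holds for all integers $b\ge1$ and $L\ge L_0$. There exist maps $\alpha,\beta:\{0,1\}^b\to\mathbb Z_{\ge0}^{w_0}$, with entries below $\lceil L^{K_0b\sqrt L}\rceil$, and a set $\mathcal V$ of integers with this property. For all $x,x'\in\{0,1\}^{bL}$, split into $L$ blocks of length $b$,*

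$$\langle x,x'\rangle=0\iff\sum_{j=1}^L\langle\alpha(x_j),\beta(x'_j)\rangle\in\mathcal V .$$

## 4 Our Reduction

Let $H$ be an array indexed by neurons $r$ and data points $i$, and let $b\in[-1,1]^m$, $c\in[-1,1]^n$ be weights. The *forward marginals* of $H$ are $(\sum_r b_rc_iH_{ri})_i$. Its *backward marginals* are $(\sum_i b_rc_iH_{ri})_r$. Errors are measured in $\ell_\infty$.

**Definition 4.1 (Fast evaluator).** A fast forward evaluator is an algorithm with running time $O(N^{1-\epsilon_0})$, for some constant $\epsilon_0>0$, together with a set $\mathcal G$ of pairs $(W,X)$ of probability at least $3/4$. For every $(W,X)\in\mathcal G$ and all weights, it computes the forward marginals of $\phi(\langle w_r,x_i\rangle)$ with error at most $N^{-\epsilon_0}$, with probability at least $2/3$. Fast backward evaluators are defined in the same way.

**Theorem 4.2.** *If a data family has a $\gamma$-lazy trainer with running time $O(N^{1-\epsilon})$, then it has a fast forward evaluator.*

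The proof, in Appendix B, iterates the following procedure.

> **Algorithm 1** Refine
>
> 1. Run the trainer with uniformly random signs $a$.
> 2. Take the labels as the output of the trained network.
> 3. Subtract the change due to the few exceptional neurons, computed directly.
> 4. Subtract the first-order change due to the other neurons, using the previous evaluator.
> 5. Subtract the remainder, estimated from a sample of the neurons.

### 4.1 From evaluation to orthogonal vectors

**Theorem 4.3.** *If some data family has a fast forward or backward evaluator, then OVH is false.*

Appendix C proves this by analyzing Algorithm 2.

> **Algorithm 2** FindOrthogonalPair
>
> 1. Encode both lists as short integer vectors, and divide the pairs into blocks.
> 2. Repeat $N^{o(1)}$ times:
>    - Fix the randomness that determines the mask, and compute the mask.
>    - In every block, compute masked counts of orthogonal pairs modulo $p$.
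>    - Search the first block whose counts are frequently nonzero.

Theorems 4.2 and 4.3 together give the lower bound in Theorem 1.1. The upper bound and Theorem 1.3 are proved in Appendix D.

## 5 Conclusion and Open Problems

Under OVH, the size of the Jacobian is the true cost of accurate lazy training from the standard initialization, up to subpolynomial factors.

Two ranges remain open. The first is training with displacement between $m^{1/6}$ and $m^{1/2}$. The second is training to an error much larger than $m^{-1/2}$. In both, our reduction cannot resolve the contribution of a single neuron. Settling them appears to require a hardness proof that tolerates this much noise, or a new algorithm.

## A Appendix

**Organization.** This section collects notation and basic facts. Appendices B and C prove Theorems 4.2 and 4.3. Appendix D gives the upper bounds and the application to the Gauss–Newton step.

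### A.1 Notation

We write $\mathrm e(s)=\exp(2\pi\sqrt{-1}\,s)$ and $\{s\}=s-\lfloor s\rfloor$. Floors and fractional parts act coordinatewise. We assume $n$ is sufficiently large and set

$$\Lambda=\sqrt d\,n^{2/d}(\log N)/\sigma=N^{o(1)}.$$

### A.2 Probability Tools

We use the Markov, Chebyshev, Chernoff and Hoeffding inequalities. If an estimate has error at most $E$ with probability at least $0.6$, then the coordinatewise median of $O(\log N)$ independent runs has error at most $E$ with probability $1-N^{-10}$. We amplify in this way without further comment. Every procedure is stopped if it exceeds its time bound.

### A.3 Basic Facts

**Lemma A.1.** *With probability $1-o(1)$, all of $\|w_r\|_2$, $\|x_i\|_2+1$ and $1/\|x_i\|_2$ are at most $\Lambda$, and $\lambda\ge n^{-o(1)}$.*

*Proof.* The norm bounds follow from Gaussian tails and from $\Pr[\|x_i\|_2\le t]\le(t/\sigma)^d$.

Similarly, for $j\ne i$, the component of $x_i$ orthogonal to $x_j$ has norm at most $t$ with probability at most $(t/\sigma)^{d-1}$. Put $\vartheta=\sigma n^{-3/(d-1)}/\Lambda$ and $\rho_{ij}=\langle\hat x_i,\hat x_j\rangle$. A union bound gives $\rho_{ij}^2\le1-\vartheta^2$ for all $i\ne j$.

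We finish with the standard Hadamard-power argument (cf. [OS20]). We have

$$K_{ij}=\rho_{ij}/4+\rho_{ij}\arcsin(\rho_{ij})/(2\pi).$$

This power series has nonnegative coefficients, and the coefficient of $\rho^{2k}$ is $\Theta(k^{-3/2})$. All Hadamard powers of $(\rho_{ij})$ are positive semidefinite. For $k\ge\ln(2n)/\vartheta^2$, diagonal dominance gives $(\rho_{ij}^{2k})\succeq I/2$. Hence $\lambda=\Omega(\vartheta/\sqrt{\log n})$. ∎

**Fact A.2.** *Suppose $H'_{ri}=H_{ri}\sum_{j=1}^Qb^{(j)}_rc^{(j)}_i$, with complex vectors satisfying $\sum_j\|b^{(j)}\|_\infty\|c^{(j)}\|_\infty\le Y$. Then $4Q$ computations of marginals of $H$ with error $E$ give marginals of $H'$ with error $O(YE)$.*

*Proof.* Split into real and imaginary parts, rescale, and use linearity. ∎

The next lemma makes Lemma 3.3 constructive, using the Chinese remainder lifting of [Che20].

**Lemma A.3.** *For all constants $C,\xi>0$ there is a constant $\ell$ with the following property. In time $S^{1+o(1)}$, two lists of $S$ vectors in $\{0,1\}^{\lceil C\log S\rceil}$ can be mapped to vectors $U_r,V_i\in\mathbb Z_{\ge0}^\ell$ with $\langle U_r,V_i\rangle\le S^\xi$. A pair is orthogonal if and only if $\langle U_r,V_i\rangle\in\mathcal V$, where membership in $\mathcal V$ is decidable in time $S^{o(1)}$.*

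*Proof.* Fix a large constant $L$. Call $(\alpha,\beta,\mathcal V)$ a $(b,\rho)$-code if it satisfies the equivalence in Lemma 3.3 and has entries below $2^{\rho b}$. Such codes exist for all $b$, with an integer $\rho=O(\sqrt L\log L)$ satisfying $2^\rho\ge Lw_0$.

A $(b,\rho)$-code yields a $(tb,4\rho)$-code for every $t\le2^b$. To see this, choose $t$ primes in $(2^{3\rho b},2^{3\rho b+1}]$ and split each block into $t$ pieces. Encode a block by the least nonnegative vector that is congruent, modulo the $j$th prime, to the old encoding of its $j$th piece, for every $j$. The old inner-product sums are below $2^{3\rho b}$, so they are exactly the residues of the new sum. Accept when all these residues lie in the old set. The new entries are below $2^{4\rho tb}$.

Now let $b=\lceil(C\log S)/L\rceil$ and $b_0=\lceil\log_2\log_2b\rceil$. Exhaustive search finds a $(b_0,\rho)$-code in time $\exp(O(b_02^{b_0}))=S^{o(1)}$. Lift it to block length $b_02^{b_0}$, and then to a block length in $[b,2b]$, padding inputs with zeros. The entries are below $2^{32\rho b}=S^{O(C\log L/\sqrt L)}$. Take $L$ large enough and $\ell=Lw_0$. ∎

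## B From Training to Evaluation

### B.1 From random signs to arbitrary weights

**Lemma B.1.** *Let $z_1,\dots,z_m\in\mathbb R^n$ have entries of size at most $N^{o(1)}$, and let each be computable in time $nN^{o(1)}$. Suppose an algorithm with running time $T\ge m$ returns $\sum_ra_rz_r$ with error at most $E$, with probability at least $0.85$ over uniform $a\in\{\pm1\}^m$ and its own coins.*

*Let $\kappa\in[1,m]$ be a power of two. Then, for every $b\in[-1,1]^m$, we can compute $\sum_rb_rz_r$ with error $\tilde O(\kappa E)+N^{-2}$ in time $N^{o(1)}(T+N/\kappa)$, with probability $1-N^{-10}$.*

*Proof.* **Step 1: a prescribed subset.** Fix $I\subseteq[m]$ and draw $a$ uniformly. We show how to estimate $\sum_{r\in I}a_rz_r$.

Color the indices independently and uniformly with $\Gamma=\lceil\log^2N\rceil$ colors. Split each color class according to membership in $I$, which gives $2\Gamma$ cells. For $s\in\{\pm1\}^{2\Gamma}$, let $a^s$ be obtained from $a$ by multiplying each cell by its sign.

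Let $\psi(a)$ be the failure probability of the algorithm on $a$. Its Fourier expansion gives

$$\mathbb E_s\,\psi(a^s)=\sum_{Y\text{ meeting every cell evenly}}\hat\psi(Y)\prod_{r\in Y}a_r .$$

A nonempty $Y$ meets every cell in an even number of elements with probability at most $1/\Gamma$. Indeed, once all its other elements are colored, at most one color works for the last. By Parseval, the left side has variance at most $1/\Gamma$ over $a$ and the coloring. Its mean is at most $0.15$, so it is at most $0.2$ with probability $1-O(1/\Gamma)$.

Assume this event, and fix a cell $Q$. Draw $s$ uniformly, and let $s'$ differ from $s$ only at $Q$. The runs on $a^s$ and $a^{s'}$ both succeed with probability at least $0.6$. In that case their difference, multiplied by $s_Q/2$, equals $\sum_{r\in Q}a_rz_r$ up to error $E$. Taking medians and adding over the cells inside $I$ gives error at most $\Gamma E$.

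**Step 2: rounding.** Round $b$ toward zero to multiples of a power of two $u_0=\Theta(N^{-4})$. This changes the sum by less than $N^{-2}$.

For $u=u_0,2u_0,\dots,\kappa/2$, let $I$ be the set of coordinates at which the current vector is an odd multiple of $u$. Run Step 1 with a fresh $a$, and add $ua_r$ to each coordinate $r\in I$. Step 1 estimates the resulting change in the sum with error $u\Gamma E$.

The final vector $b^\star$ consists of multiples of $\kappa$. Each coordinate evolves as a martingale that never crosses zero, so $\mathbb E|b^\star_r|\le1$. With probability $0.9$, therefore, $b^\star$ has at most $10m/\kappa$ nonzero entries.

Compute $\sum_rb_r^\star z_r$ directly and subtract the estimated changes. Their total error is at most $\kappa\Gamma E$. There are $O(\log N)$ rounds, so all calls to Step 1 succeed with probability $1-o(1)$. Amplification completes the proof. ∎

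### B.2 Proof of Theorem 4.2

Let $h=m^{-1/3}$, let $\kappa=\Theta(m^{\gamma/10})$ be a power of two, and put

$$\eta=\sqrt\kappa\,m^{-1/3-\gamma}\le h .$$

Define two data sets $X^0,X^1$ by $x_i^0=x_i$ and $x_i^1=x_i+he_1$. Their distributions have total variation distance at most $h\sqrt n/\sigma=o(1)$, since $A\ge2$.

**The good set.** Call $(W,X)$ *reliable* if the trainer, run on the normalized data, fails with probability at most $0.1$ over $a$ and its coins. By Markov's inequality this has probability at least $0.9$. Let $\mathcal G$ consist of the pairs for which:

1. both $(W,X^0)$ and $(W,X^1)$ are reliable;
2. the norm bounds of Lemma A.1 hold;
3. at most $m/\kappa$ neurons have $|w_{r,1}|<1/\kappa$;
4. for each $i$, at most $4mh\Lambda^2$ neurons have $|\langle w_r,x_i^0\rangle|\le2h\Lambda$.

Condition 1 holds with probability at least $0.8-o(1)$. A neuron is counted in condition 3 with probability at most $0.8/\kappa$. If $\|x_i\|_2\ge1/\Lambda$, it is counted in condition 4 with probability at most $1.6h\Lambda^2$. Chernoff bounds now give $\Pr[\mathcal G]\ge3/4$.

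Fix $(W,X)\in\mathcal G$. An *$E$-estimator* computes $(\sum_rb_r\phi(\langle w_r,x_i^j\rangle))_i$ with error at most $E$ and probability $1-N^{-10}$, for each $j\in\{0,1\}$ and each $b\in[-1,1]^m$.

**Claim B.2.** *An $E$-estimator with running time $T$ yields an $m^{-\gamma/2}(E+1)$-estimator with running time $N^{o(1)}(T+N^{1-\epsilon}+m+N/\kappa)$.*

*Proof.* Fix $j$, and write $x_i$ for $x_i^j$. Given uniform signs $a$, run the trainer on this data set. With probability at least $0.9$ its output satisfies (1), and we assume that it does.

Put $\Delta_r=w_r'-w_r$. Call $r$ *exceptional* if

$$\|\Delta_r\|_2^2+(a_r'-a_r)^2>\eta^2\qquad\text{or}\qquad|w_{r,1}|<1/\kappa .$$

By (1) and condition 3, at most $2m/\kappa$ neurons are exceptional. The others are *regular*, and they satisfy $|a_r'|\le2$.

By homogeneity and (1), the sum $\sum_ra_r'\phi(\langle w_r',x_i\rangle)$ equals $\sqrt m\,\|x_i\|_2\,y_i$ up to error $\Lambda m^{-\gamma}$. It therefore suffices to estimate $\sum_rD_{ri}$, where

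$$D_{ri}=a_r'\phi(\langle w_r',x_i\rangle)-a_r\phi(\langle w_r,x_i\rangle).$$

We compute the exceptional terms directly. For regular $r$, define

$$
\rho_{ri}=\frac{\phi(\langle w_r,x_i^1\rangle)-\phi(\langle w_r,x_i^0\rangle)}{h\,w_{r,1}}\in[0,1],
$$

$$
\xi_{ri}=\phi(\langle w_r',x_i\rangle)-\phi(\langle w_r,x_i\rangle)-\rho_{ri}\langle\Delta_r,x_i\rangle .
$$

Then

$$D_{ri}=(a_r'-a_r)\phi(\langle w_r,x_i\rangle)+a_r'\rho_{ri}\langle\Delta_r,x_i\rangle+a_r'\xi_{ri}. \tag{2}$$

We sum the three terms of (2) separately over regular neurons.

*First term.* One call to the estimator gives error at most $\eta E$.

*Second term.* Its sum is

$$\sum_{k=1}^dx_{i,k}\sum_{r\text{ regular}}\frac{a_r'\Delta_{r,k}}{h\,w_{r,1}}\Big(\phi(\langle w_r,x_i^1\rangle)-\phi(\langle w_r,x_i^0\rangle)\Big).$$

The coefficients have magnitude at most $2\eta\kappa/h$. Hence $2d$ calls give error $N^{o(1)}\eta\kappa E/h$. These calls involve only the same two data sets.

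*Third term.* Both $\phi(\langle w'_r,x_i\rangle)-\phi(\langle w_r,x_i\rangle)$ and $\rho_{ri}\langle\Delta_r,x_i\rangle$ equal $\langle\Delta_r,x_i\rangle$ times a number in $[0,1]$. Thus $|\xi_{ri}|\le\eta\Lambda$.

If $|\langle w_r,x_i^0\rangle|>2h\Lambda$, then $\langle w_r,x_i^0\rangle$, $\langle w_r,x_i^1\rangle$ and $\langle w_r',x_i\rangle$ have the same sign, so $\xi_{ri}=0$. By condition 4, each $i$ has at most $4mh\Lambda^2$ nonzero terms.

Sample each regular neuron independently with probability $1/\kappa$, and multiply the sampled sum by $\kappa$. With high probability this takes time $N^{1+o(1)}/\kappa$. By Hoeffding's inequality, its error is at most $N^{o(1)}\kappa\eta\sqrt{mh}$ for all $i$.

Since $\eta/h=\eta\sqrt{mh}=\sqrt\kappa\,m^{-\gamma}$, the total error is at most

$$N^{o(1)}\kappa^{3/2}m^{-\gamma}(E+1),$$

with probability at least $0.9-o(1)$. Lemma B.1 extends this to arbitrary weights, with error

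$$N^{o(1)}\kappa^{5/2}m^{-\gamma}(E+1)+N^{-2}\le m^{-\gamma/2}(E+1).\qquad∎$$

Returning zero is an $m^2$-estimator. After $\lceil4/\gamma\rceil+1$ applications of Claim B.2, the error is at most $3m^{-\gamma/2}$. The number of applications is constant, so the running time is $N^{o(1)}(N^{1-\epsilon}+m+N/\kappa)=N^{1-\Omega(1)}$. Multiplying the $i$th output by $c_i$ gives a fast forward evaluator. ∎

## C From Evaluation to Orthogonal Vectors

We prove Theorem 4.3. Throughout this section, "marginals" means those of the kind the evaluator computes.

We may assume $\epsilon_0\le1/(2A+2)$, so that $n=\Omega(N^{2\epsilon_0})$. Set

$$\delta=\epsilon_0/20,\qquad \nu=\lceil5/\delta\rceil,\qquad B=\lceil N^\delta\rceil,\qquad \Gamma=\lceil N^{3\delta}\rceil,$$

$$\tau=N^{-\delta^2/8},\qquad q=\lceil\tau^{-2}\rceil,\qquad j_{\max}=\lceil(\log N)/\tau\rceil .$$

Consider an Orthogonal Vectors instance of size $S$ and dimension $\lceil C\log S\rceil$. Take $n=\lfloor S^{c_0}\rfloor$, where $c_0>0$ is small enough that $N^2$ and the time to generate the data family are both at most $S$. The constants $\delta$ and $c_0$ do not depend on $C$.

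Apply Lemma A.3 with $\xi$ sufficiently small. We obtain vectors $U_r,V_i\in\mathbb Z_{\ge0}^\ell$ with inner products at most an integer $D$, and we choose a prime $p$ with

$$2D+1<p\le\tau^{-1/10}.$$

The constant $\ell$ depends on $C$, but it will affect only $N^{o(1)}$ factors. Since $d\to\infty$, we have $d\ge\ell+2$.

### C.1 Reducing the failure probability

Partition the neurons into $\Gamma$ nearly equal groups, and likewise the data points. Let $Y_g$ consist of the rows of $W$ and of $X$ in their $g$th groups. Call a value of $Y_g$ *sound* if $\Pr[\mathcal G\mid Y_g]\ge0.7$.

**Lemma C.1.** *For uniform $g$, the instance $Y_g$ is unsound with probability at most $100/\Gamma$. On a sound instance, marginals of $\phi(\langle w_r,x_i\rangle)$ for any given weights can be computed with error $N^{-\epsilon_0}$, in time $N^{1-\epsilon_0+o(1)}$ and with probability $1-N^{-10}$.*

*Proof.* The $Y_g$ are independent. Hence the functions $\Pr[\mathcal G\mid Y_g]-\Pr[\mathcal G]$ are projections of $\mathbf 1_{\mathcal G}-\Pr[\mathcal G]$ onto mutually orthogonal subspaces. Their second moments sum to at most $1/4$, and Chebyshev's inequality gives the first claim.

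For the second claim, draw the other rows afresh, give them weight zero, run the amplified evaluator, and take medians. ∎

### C.2 The frame

Split the coordinates as

$$w_r=(w_{r,1},u_r,g_r),\qquad x_i=x_{i,1}\cdot(1,v_i,z_i),\qquad u_r,v_i\in\mathbb R^\ell,$$

and put $s_{ri}=\langle u_r,v_i\rangle+\langle g_r,z_i\rangle$. Choose one of the $\Gamma$ groups uniformly. We sample its rows in the following way, which gives them their correct distribution.

*Neurons.* The law of $u_r$ is a mixture in which the uniform distribution on $[0,1)^\ell$ has weight $5^{-\ell}$. Call the neuron *active* if this component is chosen.

*Data points.* First draw $x_{i,1}$ and the last $d-\ell-1$ coordinates. With probability at least $1/4$, we have $|x_{i,1}|\in[\sigma/2,4]$ and those last coordinates have norm in $[\sigma/2,4\sqrt d]$.

In that case $v_i$ is conditionally Gaussian, with standard deviation $\varsigma=\sigma/|x_{i,1}|\ge2/q$ in each coordinate. Consider the cells of the grid $q^{-1}\mathbb Z^\ell$ that lie within $\ell_\infty$-distance $\varsigma$ of its mean. They form a box with sides at least $\varsigma$. The uniform distribution on this box is therefore a mixture component of weight $5^{-\ell}$. Call the point *active* if the norm conditions hold and this component is chosen. Active points satisfy

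$$\|v_i\|_\infty\le\Lambda,\qquad 1/\Lambda\le\|z_i\|_2\le\Lambda,\qquad |x_{i,1}|\ge1/\Lambda. \tag{3}$$

With probability $1-N^{-\omega(1)}$ there are at least

$$m'=\lfloor m/(\Gamma\log N)\rfloor\qquad\text{and}\qquad n'=\lfloor n/(\Gamma\log N)\rfloor$$

active neurons and data points, respectively. We condition on this event. From now on, $r$ and $i$ range over the first $m'$ active neurons and the first $n'$ active points. All other rows get weight zero. Note that $m'n'=N^{1-6\delta-o(1)}$.

A *frame* consists of the group, its unused rows, and the following independent choices:

- for each $r$, the Gaussian vector $g_r$ and two uniform vectors $\alpha_r,\beta_r\in[0,1)^\ell$;
- for each $i$, the values $x_{i,1}$ and $z_i$, a uniform cell $(C_i+[0,1)^\ell)/q$ of its box, and a uniform $\zeta_i\in[0,1)^\ell$.

Given an integer $j\ge1$ and digits $k_r,l_i\in\{0,\dots,p-1\}^\ell$, set

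$$u_r=\frac1{jq}\Big(\lfloor jq\alpha_r\rfloor+\frac{k_r+\{j\beta_r\}}p\Big),\qquad v_i=\frac1q\Big(C_i+\frac{l_i+\zeta_i}p\Big). \tag{4}$$

If the digits are independent and uniform, then $u_r$ is uniform on $[0,1)^\ell$ and $v_i$ is uniform on its box. Suppose also that the $w_{r,1}$ are independent standard Gaussians. The group then has its correct distribution, apart from the conditioning above. By Lemma C.1,

$$\Pr[\text{the resulting instance is unsound}]\le200/\Gamma. \tag{5}$$

The following quantities depend only on the frame:

$$Z_{ri}=\langle\alpha_r,C_i/q\rangle+\langle g_r,z_i\rangle,\qquad \theta_{ri}=q^2p\langle g_r,z_i\rangle+q\langle\alpha_r,\zeta_i\rangle+\langle\beta_r,C_i\rangle,$$

$$M_{ri}=\mathbf 1_{|Z_{ri}|\le1}\cdot\operatorname{sgn}(\sin2\pi\theta_{ri}).$$

We call $M$ the *mask*. We will treat two sets of pairs directly:

$$\mathcal E_1=\{(r,i):\ \big||Z_{ri}|-1\big|\le3\ell\Lambda/q\},\qquad \mathcal E_2=\{(r,i):\ \operatorname{dist}(\theta_{ri},\tfrac12\mathbb Z)\le\tau\log N\}.$$

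**Lemma C.2.** *Let $\mu=(4\ell\Lambda)^{-\ell-1}=N^{-o(1)}$. Each pair has $M_{ri}\ne0$ with probability at least $\mu$. Moreover, $\mathbb E|\mathcal E_1|\le N^{o(1)}m'n'/q$ and $\mathbb E|\mathcal E_2|\le N^{o(1)}\tau m'n'$.*

*Proof.* By (3), conditionally on everything except $g_r$, the variable $\langle g_r,z_i\rangle$ is a centered Gaussian with standard deviation in $[1/\Lambda,\Lambda]$. Thus $Z_{ri}$ has density at most $\Lambda$. Also $\theta_{ri}$ is conditionally Gaussian with standard deviation at least one, so its density modulo one is $O(1)$. This proves both expectation bounds.

If $\|\alpha_r\|_\infty\le1/(4\ell\Lambda)$ and $|\langle g_r,z_i\rangle|\le1/2$, then $|Z_{ri}|\le1$. These two events are independent, with probabilities at least $(4\ell\Lambda)^{-\ell}$ and $1/(4\Lambda)$. Finally, $\sin2\pi\theta_{ri}\ne0$ almost surely. ∎

### C.3 Replacing ReLU by a smooth function

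**Lemma C.3.** *Let $F:\mathbb R\to\mathbb C$ be $\nu$ times continuously differentiable and supported in $[-2,2]$. Suppose its derivatives are efficiently computable and $|F^{(k)}|\le N^{\delta^2k}$ for $0\le k\le\nu$.*

*We can draw $B$ choices of the column $(w_{r,1})_r$, each a standard Gaussian vector, with the following property. If all $B$ resulting instances are sound, then marginals of $F(s_{ri})$ can be computed with error $N^{-13\delta+o(1)}$, using $N^{\delta+o(1)}$ calls to Lemma C.1.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Draw independent uniform $\omega_r\in[0,1)$, and use the columns

$$w_{r,1}^{(k)}=\Phi^{-1}(\{\omega_r+k/B\}),\qquad k=1,\dots,B .$$

Fix $r$, and sort the numbers $-w_{r,1}^{(k)}$ as $t_1<\dots<t_B$. Then $t_1<-2$ and $t_B>2$, and every gap that meets $[-2,2]$ has length $O(1/B)$.

Let $P_k$ be the Taylor polynomial of $F$ at $t_k$ of degree $\nu-1$, and let $P_0=0$. On $[t_k,t_{k+1}]$ we have

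$$|F-P_k|\le\epsilon_1:=\big(O(N^{\delta^2}/B)\big)^\nu,$$

since both functions vanish if this interval misses $(-2,2)$. Define the polynomials

$$Q_k(s)=\frac{(P_k-P_{k-1})(s)-(P_k-P_{k-1})(t_k)}{s-t_k}.$$

Put $t_{B+1}=\infty$. For $s\in[t_k,t_{k+1})$, telescoping gives

$$\sum_{k'}\phi(s-t_{k'})Q_{k'}(s)=P_k(s)-\sum_{k'\le k}\big(F(t_{k'})-P_{k'-1}(t_{k'})\big).$$

For $s<t_1$, both this sum and $F$ vanish. So the sum approximates $F$ on all of $\mathbb R$ with error $(B+1)\epsilon_1\le N^{-4}$.

The coefficients of $Q_k$ depend on $r$ but not on $i$, and they have size $O(N^{\delta^2\nu})=O(N^{6\delta})$. Substitute $s=s_{ri}$ and expand. This gives $O(d^\nu)=N^{o(1)}$ terms, each a function of $r$ times a function of $i$. The coordinates involved are at most $\Lambda$, by (3) and by discarding the $N^{-\omega(1)}$ fraction of frames in which some $\|g_r\|_\infty>\Lambda$.

Finally, $\phi(w_{r,1}+s_{ri})$ equals $\phi(\langle w_r,x_i\rangle)/|x_{i,1}|$, plus $w_{r,1}+s_{ri}$ when $x_{i,1}<0$. The added array has an explicit factorization of rank at most $d$, so its marginals are computed directly. Fact A.2 gives total error $N^{o(1)}BN^{6\delta}N^{-\epsilon_0}+N^{-3}$, as claimed. ∎

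### C.4 Masked character sums

Let

$$G(\theta)=\sum_{j\le j_{\max},\ j\text{ odd}}\frac4{\pi j}\exp(-2\pi^2\tau^2j^2)\sin(2\pi j\theta),$$

where $j$ ranges over positive integers. This is a truncation of the square wave convolved with $\mathcal N(0,\tau^2)$. Hence $|G(\theta)-\operatorname{sgn}(\sin2\pi\theta)|\le N^{-\omega(1)}$ whenever $\operatorname{dist}(\theta,\frac12\mathbb Z)>\tau\log N$.

For each frame, we precompute $Z$, $\theta$, $G(\theta)$, $M$, $\mathcal E_1$ and $\mathcal E_2$ in time $O(N^2)$.

**Lemma C.4.** *Given digits $(k_r)$ and $(l_i)$, marginals of $M_{ri}\,\mathrm e(\langle k_r,l_i\rangle/p)$ can be computed with error $o(1)$ and probability $1-N^{-9}$, provided that all queried instances are sound. The time is*

$$N^{o(1)}\big(j_{\max}BN^{1-\epsilon_0}+j_{\max}|\mathcal E_1|+|\mathcal E_2|\big).$$

*At most $2j_{\max}B$ instances are queried. If the digits are independent and uniform, each of these instances satisfies (5).*

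*Proof.* Fix $1\le j\le j_{\max}$, and define $u_r,v_i$ by (4). Write $A_r=\lfloor jq\alpha_r\rfloor$ and $e_r=\{j\beta_r\}$. Dropping integer terms,

$$jq^2p\langle u_r,v_i\rangle\equiv\langle A_r,\zeta_i\rangle+\langle e_r,C_i\rangle+\frac{\langle k_r+e_r,\,l_i+\zeta_i\rangle}p\pmod1 .$$

Now $A_r=jq\alpha_r-\{jq\alpha_r\}$. Also $\langle e_r,C_i\rangle\equiv j\langle\beta_r,C_i\rangle$, because $C_i$ is integral. Therefore

$$jq^2p\,s_{ri}\equiv j\theta_{ri}+\langle k_r,l_i\rangle/p+\psi_{ri}\pmod1, \tag{6}$$

where

$$\psi_{ri}=\big\langle(k_r+e_r)/p-\{jq\alpha_r\},\ \zeta_i\big\rangle+\langle e_r,\,l_i/p\rangle .$$

The term $\psi_{ri}$ is an inner product of two vectors in $[-1,1]^{2\ell}$, one depending on $r$ and the other on $i$. Write $\mathrm e(-\psi_{ri})$ as a product of $2\ell$ exponentials, and truncate each Taylor series at degree $\lceil\log N\rceil$. The error is $N^{-\omega(1)}$. The result has the form required by Fact A.2, with $Q=N^{o(1)}$ and $Y\le\exp(4\pi\ell)$.

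Take a $\nu$ times continuously differentiable, piecewise polynomial cutoff $\chi:\mathbb R\to[0,1]$. Let it equal one on $[-1,1]$, vanish outside $[-1-1/q,1+1/q]$, and satisfy $|\chi^{(k)}|=O(q^k)$. Since $j_{\max}q^2p\le\tau^{-6}$ and $N^{\delta^2}=\tau^{-8}$, Lemma C.3 applies to $F(s)=\chi(s)\,\mathrm e(jq^2ps)$. Together with (6) and Fact A.2, it gives marginals of

$$\chi(s_{ri})\,\mathrm e(j\theta_{ri})\,\mathrm e(\langle k_r,l_i\rangle/p)$$

with error $N^{-13\delta+o(1)}$, using a single set of $B$ instances.

By (3) and (4), $|s_{ri}-Z_{ri}|\le2\ell\Lambda/q$. Hence $\chi(s_{ri})=\mathbf 1_{|Z_{ri}|\le1}$ outside $\mathcal E_1$. Correcting the pairs in $\mathcal E_1$ one at a time gives marginals of

$$\mathbf 1_{|Z_{ri}|\le1}\,\mathrm e(j\theta_{ri})\,\mathrm e(\langle k_r,l_i\rangle/p).$$

To obtain the harmonic $-j$, use the digits $-k_r\bmod p$ and conjugate. Now combine the harmonics with the coefficients of $G$, whose absolute values sum to $O(\log N)$. Correcting the pairs in $\mathcal E_2$ from the precomputed values replaces $G$ by the square wave. ∎

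### C.5 Proof of Theorem 4.3

Divide the $S^2$ pairs into $O(S^2/(m'n'))$ blocks of size $m'\times n'$, repeating vectors if necessary. Within a block, we index the encoded vectors as $U_r$ and $V_i$.

**Testing one block.** Let $H\in\mathbb F_p[x]$ have degree at most $D$ and agree with the indicator of $\mathcal V$ on $\{0,\dots,D\}$. Draw uniform weights $b_r,c_i\in\{0,1\}$ and uniform directions $k_r^\circ,l_i^\circ\in\mathbb F_p^\ell$. Put

$$k_r(t)=U_r+tk_r^\circ,\qquad l_i(t)=V_i+tl_i^\circ .$$

Modulo $p$, each weighted marginal of

$$M_{ri}\,H(\langle k_r(t),l_i(t)\rangle) \tag{7}$$

is a polynomial in $t$ of degree at most $2D$. At $t=0$, the second factor is the indicator of orthogonality.

For $t=1,\dots,2D+1$ and every nonzero $e\in\mathbb F_p$, apply Lemma C.4 to the digits $ek_r(t)$ and $l_i(t)$. For each fixed $t$ and $e$, these digits are independent and uniform.

The character $e=0$ requires the weighted marginals of $M$ itself. To avoid recomputing them, we draw $O(\log S)$ weight pairs $(b,c)$ once per frame and use the same pairs in every block. Their marginals are precomputed directly.

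For every $x\in\mathbb F_p$, Fourier inversion now gives the marginals of $M_{ri}\mathbf 1_{\langle k_r(t),l_i(t)\rangle=x}$ with error $o(1)$. They are integers, so rounding recovers them exactly. Combining them with the values $H(x)$ gives the marginals of (7). We interpolate to $t=0$, and the test *fires* if some marginal is nonzero modulo $p$.

A correctly computed test never fires on a block without an orthogonal pair. Suppose instead that the block has an orthogonal pair $(r,i)$ with $M_{ri}\ne0$. For forward marginals, $c_i=1$ with probability $1/2$, and toggling $b_r$ then changes the $i$th marginal by $\pm1$. A correctly computed test thus fires with probability at least $1/4$. The backward case is symmetric.

**Good frames.** One test queries at most $2p^2j_{\max}B\le N^{2\delta}$ instances. Define the *risk* of a frame as the sum, over these queries, of the probability of being unsound given the frame. The digits of each query are uniform, so the risk is the same for every block. By (5), its expectation is $O(N^{-\delta})$.

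Call a frame *good* if it is not discarded, its risk is at most $0.01$, and $|\mathcal E_1|,|\mathcal E_2|$ are at most $10/\mu$ times the bounds in Lemma C.2. By Markov's inequality, a frame is not good with probability at most $\mu/5+O(N^{-\delta})\le\mu/2$. For a good frame, each test is computed correctly with probability at least $0.98$.

**The algorithm.** Draw $\lceil10/\mu\rceil$ frames, skipping those in which $\mathcal E_1$ or $\mathcal E_2$ is too large. For each frame, test every block $\Theta(\log S)$ times, once per weight pair and with fresh remaining randomness. Flag a block if at least one eighth of its tests fire. Search the first flagged block exhaustively, and accept only if an orthogonal pair is found.

The algorithm never accepts wrongly. Suppose an orthogonal pair exists. Each frame is good and has a nonzero mask at that pair with probability at least $\mu/2$, so some frame has both properties with probability at least $0.99$.

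For such a frame, the tests within any one block are independent. By Chernoff and union bounds, with probability $1-o(1)$ the block of that pair is flagged and no block without an orthogonal pair is flagged. The algorithm then accepts.

**Running time.** By Lemma C.4, one test costs

$$N^{o(1)}\big(N^{1-18\delta}+p^2\tau\,m'n'+p^3(m'+n')\big)\le\tau^{2/3}m'n'.$$

Precomputation and exhaustive searches cost $S^{1+o(1)}$ in total. The overall running time is therefore

$$O(\tau^{1/2}S^2)=O\big(S^{2-c_0\delta^2/16}\big).$$

The exponent does not depend on $C$, which contradicts OVH. ∎

## D Application: The Cost of Gauss–Newton Training

We use the main theorem of [BPSW21] in the following form. Suppose

$$m=\Omega\big(\max\{\lambda^{-4}n^4,\ \lambda^{-2}n^2d\log(n/\delta')\}\big).$$

Then, with probability $1-\delta'$, each update $W_{t+1}=W_t-J_t^\top g_t$ of their algorithm halves $\|f_t-y\|_2$ and costs $\tilde O(mnd+n^3)$. Here $g_t$ is any solution of $G_tg_t=f_t-y$ with relative residual at most $\frac16\sqrt{\lambda/n}$. Their analysis also maintains $\|G_t-G_0\|\le\lambda/2$.

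In addition, Hoeffding's inequality gives, with probability $1-o(1)$,

$$\|G_0-K\|\le n(\log N)/\sqrt m. \tag{8}$$

At the widths used below, it follows that $K/4\preceq G_t\preceq2K$.

*Proof of the upper bound in Theorem 1.1.* By Lemma A.1 and $A>4$, the width condition holds with a polynomial factor to spare. After $O(\log N)$ iterations the accuracy in (1) is reached, in total time $N^{1+o(1)}$. Each step satisfies

$$\|J_t^\top g_t\|_2^2=g_t^\top G_tg_t\le\frac{\|G_tg_t\|_2^2}{\lambda_{\min}(G_t)}=O\big(\|f_t-y\|_2^2/\lambda\big).$$

By Hoeffding's inequality over $a$, we have $\|f_0\|_\infty\le N^{o(1)}$. The total displacement is therefore $O(\|f_0-y\|_2/\sqrt\lambda)\le n^{1/2+o(1)}\le m^{1/8}$. ∎

**Proposition D.1.**

1. *Let $4<A_0<A$. Every data family can be trained to the accuracy in (1), with displacement at most $m^{1/2+o(1)}$, in time $m^{1+o(1)}+n^{A_0+1+o(1)}$.*
2. *Let $d$ be constant, and suppose the width condition above holds with a polynomial factor to spare. Then the iteration of [BPSW21] reaches the accuracy in (1) in time $\tilde O(mn^{1-1/d}+n^3)$.*

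*Proof.* For the first claim, train the subnetwork on the first $m_0=\lceil n^{A_0}\rceil$ neurons. Multiply its trained weights by $\sqrt{m/m_0}$, and set all other first-layer weights to zero.

For the second claim, build a partition tree on the data [Mat92]. It expresses the points in any halfspace as a disjoint union of $\tilde O(n^{1-1/d})$ subtrees. Summing over these subtrees computes products with $J_t^\top$. Adding values to them and pushing the values to the leaves computes products with $J_t$, including $f_t=J_tW_t$. Finally, invert $K$ once and use it as the preconditioner for every $G_t$. ∎

*Proof of Theorem 1.3.* We construct a fast backward evaluator. We treat the standard initialization. For the paired one, use one neuron from each pair and replace $\sqrt m$ by $\sqrt{2m}$ below.

By Markov's inequality, with probability at least $0.9$ over $(W,X)$, the assumed property holds for at least a $0.9$ fraction of sign vectors $a$. Let $\mathcal G$ be the set of such pairs that also satisfy Lemma A.1 and (8). It has probability at least $3/4$.

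Given $c\in[-1,1]^n$, put $c_i'=c_i\|x_i\|_2$ and $y=Kc'/(n\Lambda)\in[-1,1]^n$. This takes time $n^{2+o(1)}$. Draw $a$, and compute the steps for the label vectors $0$ and $y$. The exact steps differ by $J_0^\top g/(n\Lambda)$, where $g=G_0^{-1}Kc'$. For every neuron $r$,

$$a_r\sqrt m\,\big\langle w_r,(J_0^\top g)_r\big\rangle=\sum_ig_i\phi(\langle w_r,\hat x_i\rangle).$$

With probability at least $0.88$, the two calls determine the left side with error $n^{-1+o(1)}$. By (8) and Lemma A.1,

$$\|g-c'\|_1\le\sqrt n\,\|G_0^{-1}\|\,\|K-G_0\|\,\|c'\|_2\le n^{2+o(1)}/\sqrt m .$$

Since $A>4$, we obtain $\sum_ic_i\phi(\langle w_r,x_i\rangle)$ for all $r$ with error $N^{-\Omega(1)}$. Multiplying by $b_r$ gives a fast backward evaluator, and Theorem 4.3 applies. ∎
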